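\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bb}[1]{\mathbf{#1}}

\begin{document}

\title{A Sharp Cost Ratio Condition for Unique Bypassing Equilibria at Traffic Diverges with Any Number of Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles that join their exit lane at the last moment slow that lane down, which encourages others to do the same. Mehr, Li and Horowitz modeled such bypassing at a diverge with two exits. They proved that the Wardrop equilibrium is unique if the ratio $\rho_i$ of the cross effect coefficient to the traversal coefficient is at most $1$ on each lane and the penalty for bypassing is large enough. We extend their costs to any number of exits, where a connected graph specifies the permitted bypasses and a bypass disturbs the lane that it finally joins. For arbitrary positive penalties, we prove that the equilibrium is unique if $\rho_i\le 4$ for every lane and $\rho_i+\rho_j\le4$ for every two lanes that are not joined by a bridge of the graph. This is the weakest possible condition on the ratios: on every graph, if it fails, then some choice of the remaining coefficients and the demands has several equilibria. Our uniqueness theorem also covers a class of more general nonlinear costs, and it holds when a central authority fixes the lanes of some vehicles. For the original model with two exits, positive penalties and no such commands, we determine the exact number of equilibria.
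\end{abstract}

\section{Introduction}\label{intro}

Lane changes contribute substantially to the delays at freeway bottlenecks~\cite{laval}. At a diverge, a particularly disruptive maneuver is the \emph{bypass}, in which a driver travels on a lane that serves another exit and cuts into the correct lane just before the split. Equilibrium models predict how many drivers will do this, but the prediction is unambiguous only if the equilibrium is unique. Uniqueness is delicate because a bypass has two opposite effects on the exit lane. It removes load from the lane, and it disturbs the vehicles that remain. When the second effect dominates, bypassing reinforces itself. Two lines of research bear on this question: 1) equilibrium models of aggregate lane choice, and 2) uniqueness theorems for routing games.

In the first line, the closest work is that of Mehr, Li and Horowitz~\cite{mlh}; see also the journal article~\cite{mlhj}. All of our comparisons refer to the text of~\cite{mlh}. Their diverge has two exits, and exit $i$ has a traversal coefficient $C_i^t$, a cross effect coefficient $C_i^c$ and a bypass factor $\gamma_i$. Theorem~1 of~\cite{mlh} states that the equilibrium is unique if
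\begin{equation}\label{eq:old}
C_i^c\le C_i^t\quad\text{and}\quad C_i^c\le(\gamma_i-1)C_j^t,\qquad \{i,j\}=\{1,2\}.
\end{equation}
The proof bounds the slopes of the best responses in an auxiliary game with two players. In~\cite{lmh}, the same method gave a sufficient condition for a different cost model, which describes two exits that share a bifurcating lane. In~\cite{whl}, uniqueness was proved for a weaving ramp at which one class of vehicles chooses between two lanes.

In the second line, the classical sufficient condition for asymmetric costs is strict monotonicity of the cost map~\cite{smith,dafermos}. It can fail within the range of coefficients that we treat (Remark~\ref{rem:nonmon}). For heterogeneous users, uniqueness was related to the network topology in~\cite{konishi,milchtaich,mp}. Those results take the cost of a link to increase with its total flow, whereas here a lane can become more expensive as vehicles leave it. For atomic splittable games, uniqueness was derived from the structure of the strategy spaces in~\cite{ht}, and the cost classes that guarantee it were characterized in~\cite{harks}.

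In this paper, we extend the costs of~\cite{mlh} to $n\ge2$ exits, with the permitted bypasses given by a connected graph on the lanes. As in~\cite{mlh}, the cross effect of a bypass falls on its exit lane. Let $\rho_i=C_i^c/C_i^t$, and let all bypass factors exceed $1$. We prove in Theorem~\ref{thm:uniq} that the equilibrium is unique if
\begin{subequations}\label{eq:new}
\begin{align}
\rho_i&\le4 &&\text{for every lane } i,\label{eq:newa}\\
\rho_i+\rho_j&\le4 &&\text{for all } i\ne j \text{ such that } \{i,j\} \text{ is not a bridge}.\label{eq:newb}
\end{align}
\end{subequations}
A bridge is an edge whose removal disconnects the graph, so~\eqref{eq:newb} includes all nonadjacent pairs. Theorem~\ref{thm:sharp} is a converse. For every connected graph and every ratio vector that violates~\eqref{eq:new}, some diverge with that graph and those ratios has several equilibria.

With two exits,~\eqref{eq:new} reads $C_i^c\le4C_i^t$. Thus, the first condition in~\eqref{eq:old} is relaxed by a factor of four, and the second is replaced by $\gamma_i>1$. With three or more exits, the best bound common to all lanes is $C_i^c\le2C_i^t$, whatever the size of the graph and whether or not it has cycles. Theorem~\ref{thm:uniq} also allows commanded vehicles and the more general costs of Definition~\ref{def:adm}.

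The proof represents the difference of two equilibria as an acyclic flow between lanes. Comparing equilibria through such exchanges is a familiar device; see, for example,~\cite{ht}. The additional step needed here is a bound on how much of this flow the other lanes can absorb, expressed through \emph{relative} changes of cost. The converse uses the standard degree argument~\cite{fp}, which is used for the same purpose in~\cite{harks}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:eq} proves existence, uniqueness and sharpness. Section~\ref{sec:two} counts the equilibria for two exits. Section~\ref{sec:mixed} treats mixed autonomy, and Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

Let $I=\{1,\dots,n\}$, $n\ge2$, index both the exits and the upstream lanes, with lane $i$ leading to exit $i$. The vehicles bound for exit $i$ form \emph{class} $i$. Their share of the total demand is $f_i\ge0$, where $\sum_if_i=1$, and we write $F=(f_i:i\in I)$. The \emph{layout} is a connected simple undirected graph $H$ on $I$. Class $i$ may use the lanes in the set $N(i)$, which consists of $i$ and its neighbors in $H$. For instance, $H$ is a path if a bypass must start from an adjacent lane.

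Let $x_{ij}$ be the flow of class $i$ on lane $j$, with $x_{ij}=0$ for $j\notin N(i)$. The steadfast flow, the bypassing flow and the lane load are
\[
x_i^s=x_{ii},\qquad x_i^b=\sum_{j\ne i}x_{ij},\qquad L_j=\sum_ix_{ij}.
\]
A central authority may command an amount $w_{ij}\ge0$ of class $i$ to use lane $j\in N(i)$, where $\sum_jw_{ij}\le f_i$. When all vehicles are selfish, $\bb w=0$. A flow vector $\bb x$ is feasible if
\[
\sum_{j\in N(i)}x_{ij}=f_i,\qquad x_{ij}\ge w_{ij},\qquad i\in I,\ j\in N(i).
\]

A vehicle of class $i$ on lane $j$ pays a lane cost and a bypass penalty,
\begin{equation}\label{eq:cost}
J_{ij}(\bb x)=\ell_j(L_j,x_j^b)+P_{ij}(x_{ij}),\qquad P_{ii}\equiv0 .
\end{equation}
Our main interest is in the \emph{bilinear costs}
\begin{equation}\label{eq:bil}
\ell_j(L,b)=(C_j^t+C_j^cb)L,\qquad P_{ij}(s)=(\gamma_{ij}-1)C_j^ts\quad(i\ne j),
\end{equation}
where $C_j^t>0$, $C_j^c>0$ and $\gamma_{ij}>1$.

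\begin{example}\label{ex:two}
Let $n=2$, and write $\gamma_i=\gamma_{ij}$ for $j\ne i$. Then~\eqref{eq:cost} and~\eqref{eq:bil} give
\begin{align*}
J_{ii}&=C_i^t(x_i^s+x_j^b)+C_i^cx_i^b(x_i^s+x_j^b),\\
J_{ij}&=C_j^t(x_j^s+\gamma_ix_i^b)+C_j^cx_j^b(x_j^s+x_i^b).
\end{align*}
These are the costs $J_i^s$ and $J_i^b$ of~\cite{mlh}. Note that~\eqref{eq:old} implies $\gamma_i>1$.
\end{example}

The uniqueness proof uses only the following properties of~\eqref{eq:bil}.

\begin{definition}\label{def:adm}
The costs~\eqref{eq:cost} are \emph{admissible with ratios} $\rho_1,\dots,\rho_n>0$ if the functions $\ell_j$ and $P_{ij}$ are continuous on $[0,1]^2$ and $[0,1]$, and there is $\kappa>0$ such that:
\begin{itemize}
\item[(A1)] $\ell_j(L,b)/L^\kappa$ is positive and nondecreasing in $L\in(0,1]$, and for $i\neq j$, $P_{ij}(s)/s^\kappa$ is positive and nondecreasing in $s\in(0,1]$;
\item[(A2)] $\ell_j(L,b)\le\ell_j(L,b')\le e^{\kappa\rho_j(b'-b)}\ell_j(L,b)$ whenever $b\le b'$.
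\end{itemize}
\end{definition}

By (A1) and continuity, $\ell_j(0,b)=P_{ij}(0)=0$, and $P_{ij}$ is strictly increasing for $i\ne j$. The bilinear costs are admissible with $\kappa=1$ and $\rho_j=C_j^c/C_j^t$, because
\[
\frac{C_j^t+C_j^cb'}{C_j^t+C_j^cb}\le1+\rho_j(b'-b)\le e^{\rho_j(b'-b)}.
\]
If $L$ and $s$ on the right sides of~\eqref{eq:bil} are replaced by $L^\kappa$ and $s^\kappa$, the costs are admissible with $\rho_j=C_j^c/(\kappa C_j^t)$.

A \emph{diverge} $G$ consists of a layout, demands, commands and costs. The vehicles that are not commanded obey Wardrop's principle~\cite{wardrop}.

\begin{definition}\label{def:eq}
A feasible $\bb x$ is an \emph{equilibrium} of $G$ if, for all $i\in I$ and $j,m\in N(i)$,
\begin{equation}\label{eq:eq}
x_{ij}>w_{ij}\quad\Longrightarrow\quad J_{ij}(\bb x)\le J_{im}(\bb x).
\end{equation}
\end{definition}

\begin{remark}\label{rem:nonmon}
Consider Example~\ref{ex:two} with identical lanes, a common factor $\gamma$ and $\bb w=0$. If $\gamma=1$ were allowed and $f_1=f_2$, every feasible flow with $x_1^b=x_2^b$ would be an equilibrium. This is why we require positive penalties. Next, take $C_i^t=1$, $C_i^c=4$ and $f_1=1$. The derivative of $J_{12}-J_{11}$ with respect to $x_1^b$ at $x_1^b=0$ is $\gamma-3$. Hence the cost map is not monotone for $\gamma<3$, although~\eqref{eq:new} holds.
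\end{remark}

\section{Equilibrium Properties}\label{sec:eq}

We first record that an equilibrium exists. We then prove that~\eqref{eq:new} makes it unique and that~\eqref{eq:new} cannot be weakened.

\subsection{Equilibrium Existence}

The following argument is standard~\cite{fp}. We write $\Pi_X$ for the Euclidean projection onto a compact convex set $X$.

\begin{proposition}\label{prop:exist}
Every diverge with continuous costs has an equilibrium.
\end{proposition}

\begin{proof}
Let $X$ be the feasible polytope and $J=(J_{ij})$. Condition~\eqref{eq:eq} says that $\bb x$ minimizes the linear function $\bb z\mapsto J(\bb x)\cdot\bb z$ over $X$. This is equivalent to $\bb x=\Pi_X(\bb x-J(\bb x))$, and Brouwer's fixed point theorem applies.
\end{proof}

\subsection{Equilibrium Uniqueness}

Throughout this subsection, $\bb x$ and $\bb x'$ are equilibria of one diverge with admissible costs. Quantities evaluated at $\bb x'$ carry a prime. For any quantity $s$, let $\Delta s=s'-s$ and $\bar s=(s+s')/2$. In particular, $\sum_j\bar L_j=1$. We use two elementary inequalities:
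\begin{align}
\Delta s&<\bar s\,\log(s'/s) &&\text{if } 0<s<s',\label{eq:log}\\
1/s+1/t&\ge4 &&\text{if } s,t>0,\ s+t\le1.\label{eq:four}
\end{align}

We say that class $i$ \emph{gains} on lane $j$ if $\Delta x_{ij}>0$ and \emph{loses} on lane $m$ if $\Delta x_{im}<0$. A class that gains on one lane loses on another. In that case $x_{im}>w_{im}$ and $x'_{ij}>w_{ij}$, so
\begin{equation}\label{eq:pair}
J_{im}\le J_{ij},\qquad J'_{ij}\le J'_{im}.
\end{equation}
Since $J_{im}>0$, this forces $L_j>0$. Thus a lane that is empty in $\bb x$ is empty in $\bb x'$, and conversely. Define
\[
y_j=\ell_j'-\ell_j,\qquad \sigma_j=\frac1\kappa\log\frac{\ell'_j}{\ell_j},\qquad
p_j=\max\{-\Delta x_{jj},0\},\qquad q_j=\max\{\Delta x_{jj},0\},
\]
with $\sigma_j=0$ for an empty lane. The numbers $y_j$ and $\sigma_j$ have the same sign, and $\Delta x_j^b=p_j-q_j$.

\begin{proposition}\label{prop:exch}
Suppose that class $i$ loses on lane $m$ and gains on lane $j$.
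\begin{itemize}
\item[(i)] We have $y_m>y_j$.
\item[(ii)] If $\tau>0$ and $\sigma_m\le\tau<\sigma_j$, then $\Delta x_{ij}\le\tau\bar x_{ij}$.
\end{itemize}
\end{proposition}

\begin{proof}
By~\eqref{eq:pair}, $y_m+\Delta P_{im}\ge y_j+\Delta P_{ij}$. Moreover, $\Delta P_{im}\le0\le\Delta P_{ij}$. At least one of these last two inequalities is strict, because $m$ and $j$ are not both equal to $i$. This proves (i).

For (ii), let $t=e^{\kappa\tau}>1$. Since $\ell'_m\le t\ell_m$ and $x'_{im}<x_{im}$, we have $J'_{im}\le tJ_{im}$. Then~\eqref{eq:pair} gives $J'_{ij}\le tJ_{ij}$. As $\ell'_j>t\ell_j$, it follows that $P_{ij}(x'_{ij})<tP_{ij}(x_{ij})$. Hence $i\ne j$ and $x_{ij}>0$, and (A1) yields $\log(x'_{ij}/x_{ij})<\tau$. Now apply~\eqref{eq:log}.
\end{proof}

By part (i), no class gains on a lane that maximizes $y$, and no class loses on a lane that minimizes $y$. We call lane $j$ \emph{heavy} if $\rho_j\bar L_j>1$. This notion is unchanged when $\bb x$ and $\bb x'$ are interchanged.

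\begin{proposition}\label{prop:lane}
For every lane $j$, the following hold.
\begin{itemize}
\item[(i)] If $\Delta L_j>0$, then $\Delta L_j<\bar L_j(\sigma_j+\rho_jq_j)$.
\item[(ii)] If $\Delta L_j<0$, then $-\Delta L_j<\bar L_j(\rho_jp_j-\sigma_j)$.
\item[(iii)] If $y_j>0$ and no class gains on $j$, then $\Delta L_j<0$ and $j$ is heavy.
\end{itemize}
\end{proposition}

\begin{proof}
If $L_j'>L_j$, then (A1) and (A2) give $\ell'_j\ge(L'_j/L_j)^\kappa e^{-\kappa\rho_jq_j}\ell_j$. Thus $\log(L'_j/L_j)\le\sigma_j+\rho_jq_j$, and (i) follows from~\eqref{eq:log}. Interchanging $\bb x$ and $\bb x'$ gives (ii).

In (iii), some flow on lane $j$ must change, since $L_j$ and $x_j^b=f_j-x_{jj}$ are determined by these flows. None of them increases, so $\Delta L_j<0$ and $p_j\le-\Delta L_j$. By (ii) and $\sigma_j>0$, we get $p_j<\rho_j\bar L_jp_j$. Hence $j$ is heavy.
\end{proof}

We next describe the passage from $\bb x$ to $\bb x'$ by an auxiliary graph.

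\begin{definition}
A \emph{transfer graph} is a directed multigraph on $I$ in which each arc has a class and a positive size, with the following properties. Each arc of class $i$ goes from a lane on which $i$ loses to a lane on which $i$ gains. If $i$ loses on $m$, the class $i$ arcs leaving $m$ have total size $-\Delta x_{im}$. If $i$ gains on $j$, the class $i$ arcs entering $j$ have total size $\Delta x_{ij}$.
\end{definition}

Transfer graphs exist, because the total gain of each class equals its total loss. By Proposition~\ref{prop:exch}(i), $y$ strictly decreases along every arc, so a transfer graph is acyclic. The net inflow at lane $j$ is $\Delta L_j$. The class $j$ arcs leaving and entering lane $j$ have total sizes $p_j$ and $q_j$, respectively.

\begin{remark}\label{rem:bridge}
Let $\{u,v\}$ be a bridge, and let $U\ni u$ and $W\ni v$ be the components left by its removal. The only access from a class in $U$ to a lane in $W$ is that of class $u$ to lane $v$, and symmetrically for $W$. Therefore, every arc from $U$ to $W$ is either a class $u$ arc ending at $v$ or a class $v$ arc starting at $u$.
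\end{remark}

The following proposition is the main estimate. It limits the flow that can leave the lane with the largest increase in cost.

\begin{proposition}\label{prop:route}
Assume~\eqref{eq:new}, and fix a transfer graph. Let lane $u$ maximize $y$, and suppose that $y_u>0$. Let $T$ be a set of arcs leaving $u$. Denote their total size by $V_0$, and the total size of those of class $u$ by $p_0$. Suppose that every heavy lane $v\ne u$ satisfies one of the following:
\begin{itemize}
\item[(a)] no directed path whose first arc is in $T$ reaches $v$;
\item[(b)] every class $v$ arc entering $v$ belongs to $T$.
\end{itemize}
Then
\begin{equation}\label{eq:route}
\rho_up_0-V_0/\bar L_u\le\sigma_u .
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau=\sigma_u>0$. We may assume that $V_0>0$. We mark a part of the flow in the transfer graph. At $u$, mark the arcs of $T$ in full and nothing else. Then treat the lanes $j\ne u$ in order of decreasing $y_j$. Let $g_j$ be the marked amount entering $j$, and let $o_j$ be the total size of the arcs leaving $j$.
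\begin{itemize}
\item If $\sigma_j>\tau$, mark nothing on the arcs leaving $j$, and put $d_j=g_j$.
\item If $\sigma_j\le\tau$, mark a total of $\min\{g_j,o_j\}$ on the arcs leaving $j$, without exceeding their sizes, and put $d_j=\max\{g_j-o_j,0\}$.
\end{itemize}
The marked flow is acyclic, has the single source $u$, and delivers $d_j$ to lane $j$. Hence $\sum_{j\ne u}d_j=V_0$, and the marked flow decomposes into weighted directed paths, of total weight $V_0$, whose first arcs are in $T$. Let $\hat q_j\le q_j$ be the marked amount on the class $j$ arcs entering $j$.

We first show that
\begin{equation}\label{eq:dep}
d_j\le\bar L_j(\tau+\rho_j\hat q_j),\qquad j\ne u.
\end{equation}
This is clear if $d_j=0$. Otherwise there are two cases.
\begin{itemize}
\item Case A: $\sigma_j>\tau$. Marked flow leaves only lanes $m$ with $\sigma_m\le\tau$. By Proposition~\ref{prop:exch}(ii), each class $i$ that carries marked flow into $j$ carries at most $\Delta x_{ij}\le\tau\bar x_{ij}$. Summing over these classes gives $d_j\le\tau\bar L_j$.
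\item Case B: $\sigma_j\le\tau$. The unmarked inflow at $j$ is at least $q_j-\hat q_j$, so
\[
0<d_j=g_j-o_j\le\Delta L_j-(q_j-\hat q_j).
\]
Thus $\Delta L_j>0$, and Proposition~\ref{prop:lane}(i) gives
\[
d_j\le\bar L_j(\tau+\rho_j\hat q_j)+(\rho_j\bar L_j-1)(q_j-\hat q_j).
\]
The last term is nonpositive if $j$ is not heavy. If $j$ is heavy, then (a) fails because $g_j>0$. Hence (b) holds, $q_j=\hat q_j$, and the last term vanishes.
\end{itemize}

Next, we show that
\begin{equation}\label{eq:gate}
\rho_up_0+\rho_j\hat q_j\le4V_0,\qquad j\ne u.
\end{equation}
A path enters $j$ at most once, so $\hat q_j\le V_0$. Also $p_0\le V_0$. If $\{u,j\}$ is not a bridge, \eqref{eq:gate} therefore follows from~\eqref{eq:newb}. Suppose that $\{u,j\}$ is a bridge, and consider a path whose first arc has class $u$. It never returns to $u$, so it contains no class $j$ arc starting at $u$. By Remark~\ref{rem:bridge}, it can reach the side of $j$ only through a class $u$ arc ending at $j$. Consequently, it contributes nothing to $\hat q_j$. Such paths have total weight $p_0$, so $p_0+\hat q_j\le V_0$, and~\eqref{eq:gate} follows from~\eqref{eq:newa}.

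Summing~\eqref{eq:dep} and using~\eqref{eq:gate}, we obtain
\[
V_0\le(1-\bar L_u)(\tau+4V_0-\rho_up_0).
\]
In particular, $\bar L_u<1$. By~\eqref{eq:four}, $V_0/(1-\bar L_u)\ge4V_0-V_0/\bar L_u$. Combining the last two inequalities gives~\eqref{eq:route}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:uniq}
Let $G$ be a diverge with any connected layout, any demands and any commands. If its costs are admissible with ratios that satisfy~\eqref{eq:new}, then $G$ has exactly one equilibrium. In particular, this holds for the bilinear costs~\eqref{eq:bil} with arbitrary $\gamma_{ij}>1$ whenever the ratios $\rho_i=C_i^c/C_i^t$ satisfy~\eqref{eq:new}.
\end{theorem}

\begin{proof}
Existence is Proposition~\ref{prop:exist}. Suppose that $\bb x\ne\bb x'$ are equilibria. If $i\ne j$ are heavy, then $\rho_i+\rho_j>1/\bar L_i+1/\bar L_j\ge4$, so $\{i,j\}$ is a bridge. Bridges cannot form a triangle, so there are at most two heavy lanes.

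By Proposition~\ref{prop:exch}(i), $y$ is not constant. After interchanging $\bb x$ and $\bb x'$ if necessary, we may assume that a lane $u$ maximizing $y$ has $y_u>0$. No class gains on $u$. By Proposition~\ref{prop:lane}, $u$ is heavy, and $V=-\Delta L_u>0$ satisfies
\begin{equation}\label{eq:top}
0<\sigma_u<\rho_up_u-V/\bar L_u .
\end{equation}
In every transfer graph, $V$ is the total size of the arcs leaving $u$.

\emph{Step 1: a second heavy lane minimizes $y$, and the minimum is negative.}
Fix a transfer graph, and let $T$ consist of all arcs leaving $u$. For this $T$, \eqref{eq:route} contradicts~\eqref{eq:top}. Hence some heavy lane $v\ne u$ violates condition (b) of Proposition~\ref{prop:route}. That is, a class $v$ arc enters $v$ from a lane $m\ne u$. The heavy lanes are then exactly $u$ and $v$, and $\{u,v\}$ is a bridge. Let $U\ni u$ and $W\ni v$ be its sides. We have $m\in N(v)\setminus\{u\}\subset W$ and $y_m>y_v$.

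Let $h$ maximize $y$ over $W$. Then $y_h>y_v$, so $h\ne v$, and only classes in $W$ can use lane $h$. Any class that gained on $h$ would lose on some lane of $W$. Indeed, class $v$ loses on $m$, and the other classes in $W$ use only lanes of $W$. By Proposition~\ref{prop:exch}(i), this would contradict the choice of $h$. So no class gains on $h$. Since $h$ is not heavy, Proposition~\ref{prop:lane}(iii) gives $y_h\le0$. Therefore $y_v<0$.

The minimum of $y$ over $I$ is thus negative. By Proposition~\ref{prop:lane}(iii) with $\bb x$ and $\bb x'$ interchanged, a lane that attains it is heavy. That lane is not $u$, so it is $v$.

\emph{Step 2: an inequality for the flow across the bridge.}
Let $\xi=\Delta x_{uv}$ and $\zeta=-\Delta x_{vu}$. Both are nonnegative, because no class loses on $v$ and no class gains on $u$. We claim that
\begin{equation}\label{eq:cross}
(\xi+\zeta)/\bar L_u<\rho_u\xi .
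\end{equation}
Suppose first that $p_u\le\xi$. By~\eqref{eq:top}, $p_u+\zeta\le V<\rho_u\bar L_up_u$. Hence
\[
\zeta<(\rho_u\bar L_u-1)p_u\le(\rho_u\bar L_u-1)\xi,
\]
which is~\eqref{eq:cross}.

Suppose now that $p_u>\xi$. We can then choose a transfer graph in which the entire gain $\xi$ of class $u$ on lane $v$ comes from lane $u$. By Remark~\ref{rem:bridge}, all arcs from $U$ to $W$ start at $u$, and their total size is $\xi+\zeta$. Let $T$ consist of the other arcs leaving $u$. A path whose first arc is in $T$ stays in $U$, so $v$ satisfies condition (a). Proposition~\ref{prop:route} and~\eqref{eq:top} give
\[
\rho_u(p_u-\xi)-\frac{V-\xi-\zeta}{\bar L_u}\le\sigma_u<\rho_up_u-\frac V{\bar L_u},
\]
which again is~\eqref{eq:cross}.

\emph{Step 3: the contradiction.}
Interchange $\bb x$ and $\bb x'$. By Step 1, $v$ becomes a maximizer of $y$ with a positive value, and $u$ becomes a minimizer. The heavy lanes are unchanged, and $\xi$ and $\zeta$ exchange roles. Step 2 therefore also gives $(\xi+\zeta)/\bar L_v<\rho_v\zeta$. Adding this to~\eqref{eq:cross}, and using~\eqref{eq:four} and~\eqref{eq:newa}, we get
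\[
4(\xi+\zeta)\le(\xi+\zeta)\Big(\frac1{\bar L_u}+\frac1{\bar L_v}\Big)<\rho_u\xi+\rho_v\zeta\le4(\xi+\zeta),
\]
which is impossible.
\end{proof}

\subsection{Sharpness of the Condition}

Condition~\eqref{eq:newb} is vacuous for two exits. The next example shows why it appears for three: two classes can compete for the same bypass lane.

\begin{example}
Let $H$ be the path with edges $\{1,2\}$ and $\{2,3\}$, and let $\bb w=0$. Take bilinear costs with
\[
F=(0.45,\,0.1,\,0.45),\qquad C^t=(1,3,1),\qquad C^c=(3,3,3),\qquad\gamma_{ij}=16/15 .
\]
Let $x_{12}=0.05$, and let all other vehicles be steadfast. The lane costs are $(0.46,\,0.45,\,0.45)$, and $J_{12}=0.46$. Hence this flow is an equilibrium, and so is its mirror image with $x_{32}=0.05$. The ratios are $(3,1,3)$, and only the nonadjacent pair $\{1,3\}$ violates~\eqref{eq:new}.
\end{example}

In fact, any violation of~\eqref{eq:new} permits several equilibria.

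\begin{theorem}\label{thm:sharp}
Let $H$ be a connected layout, and let $\rho_1,\dots,\rho_n>0$ violate~\eqref{eq:new}. Then there are positive demands and bilinear costs with $C_i^c/C_i^t=\rho_i$ and $\gamma_{ij}>1$ such that the diverge with layout $H$ and $\bb w=0$ has more than one equilibrium.
\end{theorem}

\begin{proof}
We construct an equilibrium of index $-1$. If $\rho_u>4$ for some $u$, let $\Gamma$ be a path consisting of one edge $\{u,v\}$, and put $R=\rho_u$. Otherwise, $\rho_u+\rho_v>4$ for a pair that is not a bridge. Then $H$ contains a simple path $\Gamma$ from $u$ to $v$ with at least two edges, and we put $R=\rho_u+\rho_v$. In both cases $R>4$.

Choose distinct numbers $h_j$, $j\in I$, with $h_u$ the largest and $h_v$ the second largest. Orient each edge of $H$ from its higher end to its lower end, and let $A$ be the resulting set of arcs. The lane $u$ is the tail of its arc in $\Gamma$. In the second case, so is $v$.

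\emph{Step 1: a negative determinant.}
Given positive numbers $\lambda_j$ with sum $1$, let $\theta_j=1-\rho_j\lambda_j$. Let $B$ and $B_\theta$ be the $I\times A$ matrices whose columns for the arc $(i,j)$ are $\bb e_j-\bb e_i$ and $\bb e_j-\theta_i\bb e_i$, where $\bb e_i$ is the $i$th unit vector. Put
\[
Q=B^{\mathsf T}\operatorname{diag}(1/\lambda_j)\,B_\theta .
\]
Let $Q_\Gamma$ be its principal submatrix on the arcs of $\Gamma$, and let $S$ be the vertex set of $\Gamma$. Restrict $B$ and $B_\theta$ to $S$ and to the arcs of $\Gamma$, and delete the row of one vertex $r\in S$. In each resulting determinant, the only term that can be nonzero pairs every $j\ne r$ with the first edge on the way from $j$ to $r$. Let $S_r$ be the set of those $j\in S\setminus\{r\}$ that are the tail of this edge. The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\Big(\prod_{j\in S}\lambda_j\Big)\det Q_\Gamma=\sum_{r\in S}\lambda_r\prod_{j\in S_r}\theta_j .
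\end{equation}
Let $\lambda_u,\lambda_v\to1/2$, and let all other $\lambda_j\to0$. The right side of~\eqref{eq:cb} tends to $\frac12+\frac12(1-\rho_u/2)$ in the first case, and to $\frac12(1-\rho_v/2)+\frac12(1-\rho_u/2)$ in the second. Each limit equals $1-R/4<0$. Fix $\lambda$ with $\det Q_\Gamma<0$.

Choose $k_0>0$ with $\det(Q_\Gamma+k_0\,\mathrm{Id})<0$. Put $k_{ij}=k_0$ on the arcs of $\Gamma$ and $k_{ij}=K$ on the other arcs of $A$. Then $\det(Q+\operatorname{diag}(k_{ij}))$ is a polynomial in $K$ with leading coefficient $\det(Q_\Gamma+k_0\,\mathrm{Id})$. Fix $K>0$ such that
\begin{equation}\label{eq:neg}
\det\big(Q+\operatorname{diag}(k_{ij}:(i,j)\in A)\big)<0 .
\end{equation}
Finally, put $k_{ji}=1$ for $(i,j)\in A$.

\emph{Step 2: an equilibrium.}
For small $\varepsilon>0$ and $(i,j)\in A$, let $x^*_{ij}=\varepsilon(h_i-h_j)/k_{ij}>0$ and $x^*_{ji}=0$. Let $x^*_{jj}=\lambda_j-\sum_{i\ne j}x^*_{ij}$, which is positive for small $\varepsilon$. Define
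\[
f_i=\sum_jx^*_{ij},\qquad
C_j^t=\frac{1+\varepsilon h_j}{\lambda_j\big(1+\rho_j\sum_{m\ne j}x^*_{jm}\big)},\qquad
C_j^c=\rho_jC_j^t,\qquad
\gamma_{ij}=1+\frac{k_{ij}}{C_j^t}.
\]
The demands are positive and sum to $1$. At $\bb x^*$, lane $j$ has load $\lambda_j$ and cost $1+\varepsilon h_j$.

We use the bypassing flows $\bb z=(x_{ij}:j\in N(i),\,j\ne i)$ as coordinates. They range over $Z=\{\bb z\ge0:\sum_jz_{ij}\le f_i\text{ for all }i\}$. Let
\[
D_{ij}(\bb z)=J_{ij}-J_{ii}=\ell_j-\ell_i+k_{ij}z_{ij},
\]
a polynomial in $\bb z$. As in Proposition~\ref{prop:exist}, the equilibria are the zeros of
\[
\Psi(\bb z)=\bb z-\Pi_Z\big(\bb z-D(\bb z)\big).
\]
At the point $\bb z^*$ that represents $\bb x^*$, we have $D_{ij}=0$ and $D_{ji}=\varepsilon(h_i-h_j)>0$ for every $(i,j)\in A$. So $\bb x^*$ is an equilibrium.

\emph{Step 3: its index.}
Near $\bb z^*$, the coordinates of $\bb z-D(\bb z)$ are positive on $A$ and negative on the reversed arcs. The positive part of this vector lies in $Z$, since all $x^*_{ii}>0$, and is therefore its projection onto $Z$. Thus, near $\bb z^*$, we have $\Psi_{ij}=D_{ij}$ and $\Psi_{ji}=z_{ji}$ for $(i,j)\in A$. The Jacobian determinant of $\Psi$ at $\bb z^*$ is consequently the determinant of the $A\times A$ block of the Jacobian of $D$.

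As $\varepsilon\to0$, we have $\bb z^*\to0$ and $C_j^t\to1/\lambda_j$. The derivatives of $\ell_j$ and $\ell_i$ with respect to $z_{ij}$ tend to $1/\lambda_j$ and $-\theta_i/\lambda_i$, and no other lane cost depends on $z_{ij}$. Hence the block tends to the matrix in~\eqref{eq:neg}. For small $\varepsilon$, the point $\bb z^*$ is thus an isolated zero of $\Psi$ with index $-1$.

The continuous map $\Psi$ differs from the identity by a bounded map, so its Brouwer degree on a large ball is $+1$. If $\bb z^*$ were its only zero, this degree would equal the index of $\bb z^*$. Hence there is another equilibrium.
\end{proof}

\begin{corollary}\label{cor:char}
Fix a connected layout and positive ratios $\rho_i$. All diverges with this layout and with bilinear costs satisfying $C_i^c/C_i^t=\rho_i$ have a unique equilibrium if and only if~\eqref{eq:new} holds. The largest $c$ for which the bounds $C_i^c\le cC_i^t$, $i\in I$, guarantee uniqueness is $4$ if $n=2$, and $2$ for every connected layout with $n\ge3$.
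\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:uniq} and~\ref{thm:sharp}. For $n=2$, the only pair is a bridge. For $n\ge3$, some pair is not.
\end{proof}

For example, when bypasses start only from adjacent lanes,~\eqref{eq:newb} applies to the pairs with $|i-j|\ge2$. When $n\ge3$ and every class may use every lane, it applies to all pairs.

\section{Diverges with Two Exit Links}\label{sec:two}

Corollary~\ref{cor:char} concerns guarantees that depend only on the ratios and the layout. A particular diverge may violate~\eqref{eq:new} and still have a unique equilibrium. For the model of Example~\ref{ex:two} without commands, a direct calculation decides every instance. In this section, $j$ denotes the exit other than $i$.

\begin{theorem}\label{thm:two}
Let $n=2$ and $\bb w=0$, and let the costs be bilinear with $\gamma_1,\gamma_2>1$. Number the exits so that $\delta=C_1^tf_1-C_2^tf_2\ge0$, and let $\mu_i=C_i^cf_i-C_i^t-\gamma_iC_j^t$.
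\begin{itemize}
\item[(i)] If $\delta>0$, there are one, two or three equilibria according as $\mu_2$ is smaller than, equal to or larger than $2\sqrt{C_2^c\delta}$.
\item[(ii)] If $\delta=0$, the number of equilibria is $1+|\{i:\mu_i>0\}|$.
\end{itemize}
The equilibrium is unique for every demand configuration if and only if
\begin{equation}\label{eq:two}
C_i^c\le\Big(1+\frac{C_i^t}{C_j^t}\Big)\big(C_i^t+\gamma_iC_j^t\big),\qquad i=1,2.
\end{equation}
\end{theorem}

\begin{proof}
We have $(J_{12}-J_{11})+(J_{21}-J_{22})=P_{12}(x_1^b)+P_{21}(x_2^b)$. If both classes bypassed at an equilibrium, the left side would be nonpositive and the right side positive. So at most one class bypasses. The flow without bypassing is an equilibrium exactly when $\delta=0$.

If $x_i^b=s>0$ and $x_j^b=0$, then $J_{ii}-J_{ij}$ equals
\[
\phi_i(s)=(C_i^t+C_i^cs)(f_i-s)-C_j^t(f_j+\gamma_is),
\]
which is negative for $s\ge f_i$. An equilibrium of this form has $\phi_i(s)\ge0$, so $x_i^s>0$ and hence $\phi_i(s)=0$. Conversely, a positive root $s$ of $\phi_i$ is less than $f_i$. It gives an equilibrium, because then $J_{ji}-J_{jj}=P_{ij}(s)>0$. Counting the positive roots of
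\[
\phi_1(s)=\delta+\mu_1s-C_1^cs^2,\qquad\phi_2(s)=-\delta+\mu_2s-C_2^cs^2
\]
proves (i) and (ii).

We have $\delta=0$ exactly when $f_i=C_j^t/(C_1^t+C_2^t)$. At this demand,~\eqref{eq:two} is equivalent to $\mu_1,\mu_2\le0$, and hence to uniqueness. If~\eqref{eq:two} holds and $\delta>0$, then $f_2<C_1^t/(C_1^t+C_2^t)$. Thus $\mu_2<0$, and (i) gives uniqueness.
\end{proof}

The calibration in~\cite{mlh} gave $C_i^t=C_i^c=1$ and $\gamma_i=2.7$, which lies on the boundary of~\eqref{eq:old}. With the same $C_i^t$ and $\gamma_i$, Theorem~\ref{thm:two} shows that the equilibrium is unique for all demands exactly when $C_1^c,C_2^c\le7.4$.

\section{Mixed Autonomy Setting}\label{sec:mixed}

Suppose that a fraction $\alpha_i\in[0,1]$ of class $i$ is autonomous and that a central authority assigns these vehicles to lanes. Its choices form the compact set
\[
\mathcal W=\Big\{\bb w\ge0:\ \sum_{j\in N(i)}w_{ij}=\alpha_if_i\ \text{ for all } i\in I\Big\}.
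\]
It seeks to minimize $J_{\mathrm{soc}}(\bb x)=\sum_{i,j}x_{ij}J_{ij}(\bb x)$ at the equilibrium that its command induces. Section~6 of~\cite{mlh} studies this problem numerically for two exits, although the uniqueness theorem of~\cite{mlh} is stated without commands. Theorem~\ref{thm:uniq} shows that the problem is well posed under~\eqref{eq:new}.

\begin{corollary}\label{cor:mixed}
Fix a connected layout, demands, and admissible costs whose ratios satisfy~\eqref{eq:new}. Every $\bb w\in\mathcal W$ induces a unique equilibrium $\bb x(\bb w)$, which depends continuously on $\bb w$. Consequently, $J_{\mathrm{soc}}(\bb x(\bb w))$ attains its minimum on $\mathcal W$.
\end{corollary}

\begin{proof}
Uniqueness is Theorem~\ref{thm:uniq}. Let $\bb w^k\to\bb w$, and let $\bb x$ be the limit of a subsequence of $\bb x(\bb w^k)$. Then $\bb x$ is feasible for $\bb w$. If $x_{ij}>w_{ij}$, then $x_{ij}(\bb w^k)>w^k_{ij}$ for all large $k$ in the subsequence, so the inequalities in~\eqref{eq:eq} pass to the limit. Hence $\bb x=\bb x(\bb w)$. Since all flows lie in a compact set, this proves continuity. The last claim follows from the compactness of $\mathcal W$.
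\end{proof}

The calibrated diverge of~\cite{mlh} has $\rho_1=\rho_2=1$, so Corollary~\ref{cor:mixed} applies to it for all demands and all autonomy fractions.

\section{Conclusion}\label{sec:concl}

For every connected layout, we determined which ratios of cross effect to traversal cost guarantee a unique bypassing equilibrium when the bypass penalties are positive. The answer depends on the layout only through its bridges, and it is the same with or without commanded vehicles. For two exits without commands, we also obtained the exact condition on all coefficients.

Several questions remain. The costs for $n\ge3$ have not been calibrated against traffic data. They charge the disturbance of a bypass only to its exit lane, so a model in which long bypasses also disturb the lanes that they cross would need a separate analysis. Finally, we do not know an exact analogue of~\eqref{eq:two} for $n\ge3$.

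\end{document}
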